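# Learning-rate-free Momentum SGD with Random Reshuffling: Bounded Runs Reach Clarke Stationarity with One Hidden ReLU Layer, but Not Always with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic gradient descent (SGD) with reshuffling on ReLU networks, existing theory gives stationarity only for the average of the conservative fields of the samples. Such a point need not be Clarke stationary for the training loss. We find the depth at which this gap affects the algorithm.

For one hidden ReLU layer with biases, and a $C^1$ definable loss and regularizer, we prove that almost every bounded run of momentum SGD with random reshuffling accumulates only at Clarke stationary points. This holds for every dataset and every initial point. It covers the learning-rate-free methods DoG, DoWG and LFM, as well as learning rates of order $k^{-\alpha}$ with $1/3<\alpha\le1$.

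With two hidden layers the conclusion is false. For every momentum parameter we construct a fully connected network, with square loss and weight decay, and an open set of datasets. On these datasets, the DoG, LFM and polynomial rules with batch size one and a small initial learning rate converge to a point that is not Clarke stationary. They do so from an open set of initial points and for every sequence of permutations.

## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{UOP}$$

where $f_i$ is the loss of a ReLU network on the $i$-th sample. Training code usually visits every sample once per epoch, in a fresh random order. It differentiates $f_i$ by backpropagation and adds heavy-ball momentum. Learning-rate-free rules such as DoG [10] and DoWG [13] also compute the learning rate from the past iterates and gradients.

Backpropagation selects an element of a conservative field $\mathcal D_{f_i}$ of $f_i$ [5]. Pauwels [16] analyzed sampling without replacement in these terms. Hu, Xiao, Liu and Toh [9] added fixed momentum and learning-rate-free rules, including their method LFM. For bounded runs, and under a weak Sard condition, both works show that cluster points satisfy

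$$0\in\mathcal D_f(x):=\operatorname{conv}\Big(\frac1N\sum_{i=1}^N\mathcal D_{f_i}(x)\Big).$$

This condition lets each sample choose its own side of each kink. It can therefore hold where $f$ is smooth and has a nonzero gradient.

With replacement, these artificial stationary points are harmless. The sampled gradient is unbiased at the current iterate, and bounded runs accumulate at Clarke stationary points for almost every initial point and step-size scale [4]; see also [2, 7, 21]. Reshuffling destroys this unbiasedness. Its known guarantees in terms of the Clarke subdifferential assume Clarke regular components [11, 12], which ReLU losses generally are not. Table 1 summarizes the situation.

| | Sampling | Components | Tuning-free | Conclusion |
|---|---|---|---|---|
| [4] | with replacement | piecewise log-exp | N | Clarke stationary, generically |
| [11] | reshuffling | Clarke regular | N | near Clarke stationary points |
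| [16] | reshuffling | path-differentiable | N | $\mathcal D_f$-stationary |
| [9] | reshuffling | path-differentiable | Y | $\mathcal D_f$-stationary |
| Theorem 3.3 | random reshuffling | one hidden ReLU layer | Y | Clarke stationary |
| Theorem 4.1 | reshuffling | two hidden ReLU layers | Y | limit can fail to be Clarke stationary |

*Table 1. Results on bounded runs. "Reshuffling" allows arbitrary permutations.*

**Motivations.** Let $G_i(x)$ be the output of backpropagation for $f_i$, with the usual convention $\operatorname{relu}'(0)=0$. We consider the scheme of [9], with batches $I_k\subseteq[N]$ of size $B$:

$$g_k=\frac1B\sum_{i\in I_k}G_i(x_k),\qquad m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_km_{k+1}.\tag{SGD}$$

Here $\beta\in[0,1)$ and $m_0=0$. The learning rate is one of

$$\eta_k=\frac{\mu_k}{\sqrt{S_k}},\qquad S_k=\varepsilon_0+\sum_{l=1}^{k+\iota}\tau_l\|m_l\|^2,\qquad \varepsilon_0>0,\ \iota\in\{0,1\},\tag{LF}$$

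$$\eta_k=r_0(k+1)^{-\alpha},\qquad r_0>0,\ \alpha\in(1/3,1].\tag{P}$$

Put $\bar r_k=\max\{r_0,\max_{l\le k}\|x_l-x_0\|\}$. The choice $\mu_k=\rho\bar r_k$, $\tau_k=1$, with $\rho>0$, is the *distance rule*. It gives LFM when $\iota=0$, and DoG when $\iota=1$ and $\beta=0$.

We ask whether (SGD) can really stop at an artificial stationary point of a network.

**Contributions.** The answer changes between one and two hidden layers.

- *One hidden layer* (Theorem 3.3). Suppose the only nonsmooth layer is a first, fully connected ReLU layer with biases, and the weak Sard condition holds. Under random reshuffling, almost every bounded run accumulates only at Clarke stationary points. We assume nothing about the data or the initial point. In particular, the sum rule may fail, as it can for repeated or discrete inputs; see [20] for an exact condition on the data. A fixed order does not suffice (Example 3.8).
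- *Two hidden layers* (Theorem 4.1). For each $\beta$ there are a network and an open set of datasets on which (SGD) converges to a point that is not Clarke stationary, whatever the permutations. We use batch size one, and the distance rule or (P) with small $r_0$. The set of initial points is open and does not depend on the learning rate. All weights and biases are trained.

The first proof rests on a combinatorial fact. Seen from one neuron, the gradient of each sample locally takes only two values, and a greedy order then makes as much progress as some full gradient. An induction on the arrangement of kinks turns this one good order into a bound on the mean drift. The induction is in the spirit of the face-by-face analysis of random walks in orthants [8].

The second proof uses the bias that one sample's step induces in another sample's gradient. For smooth losses this is a known second-order effect [19]. We arrange kinks so that it becomes a first-order force that no order can avoid.

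**Organization.** Section 2 collects preliminaries. Sections 3 and 4 treat one and two hidden layers. Section 5 draws consequences for particular methods, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic notations

We write $[N]=\{1,\dots,N\}$, and $\mathbb B_r(x)$ for the closed Euclidean ball. We set $s(t)=1$ for $t>0$ and $s(t)=0$ otherwise. A bar denotes an average over the samples, as in $\bar G=\frac1N\sum_iG_i$. Summing the momentum recursion gives

$$\sum_{l=k}^{k'-1}m_{l+1}=\sum_{l=k}^{k'-1}g_l+\frac{\beta}{1-\beta}(m_k-m_{k'}).\tag{2.1}$$

### 2.2 Nonsmooth analysis and differential inclusions

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. These points may be required to avoid any given null set [6, Theorem 2.5.1]. A point is *Clarke stationary* if $0\in\partial f(x)$.

Compositions of $C^1$ maps and $\operatorname{relu}$ are path-differentiable, so they are Lyapunov functions for $\dot x\in-\partial f(x)$ [5]. The *weak Sard condition* asks that $\{f(x):0\in\partial f(x)\}$ have empty interior. It holds when $f$ is definable in an o-minimal structure [3].

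**Proposition 2.1** ([1, Theorems 4.1 and 4.3, Proposition 3.27]). *Let $f$ be path-differentiable and satisfy the weak Sard condition. Let $X:\mathbb R_+\to\mathbb R^n$ be bounded and Lipschitz. Suppose every locally uniform limit of shifts $X(t_l+\cdot)$, $t_l\to\infty$, solves $\dot x\in-\partial f(x)$. Then every cluster point of $X$ is Clarke stationary, and $f(X(t))$ converges.*

### 2.3 Two martingale facts

*Lévy's lemma* [15]. If $Z_t\ge0$ are adapted and uniformly bounded, then almost surely $\sum Z_t$ and $\sum\mathbb E[Z_t\mid\mathcal F_{t-1}]$ are finite together.

*The Robbins–Siegmund lemma* [17]. Let $V_t,Z_t,Z_t'\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-Z_t+Z_t'$. Then, almost surely on $\{\sum Z_t'<\infty\}$, the sequence $V_t$ converges and $\sum Z_t<\infty$.

## 3 Convergence Analysis for One Hidden Layer

### 3.1 Basic assumptions and main result

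**Assumption 3.1.**

1. The variable is $x=(w_1,\dots,w_{n_1},\vartheta)$ with $w_j\in\mathbb R^{d+1}$, $d\ge0$, and
$$f_i(x)=\Phi_i\big(x,\operatorname{relu}\langle w_1,a_i\rangle,\dots,\operatorname{relu}\langle w_{n_1},a_i\rangle\big).$$
Each $\Phi_i$ is $C^1$, and the last coordinate of each $a_i\in\mathbb R^{d+1}$ is $1$.
2. $f$ satisfies the weak Sard condition.

The last coordinate of $w_j$ is the bias of neuron $j$. The assumption allows leaky ReLU, further $C^1$ layers, and any $C^1$ loss and regularizer.

**Assumption 3.2.**

1. $B$ divides $N$. In each epoch, an independent uniform permutation of $[N]$ is cut into consecutive batches.
2. The learning rate is (P) or (LF). In (LF), the sequences $\mu_k$ and $\tau_k$ are positive and nondecreasing, and they are bounded whenever $\{x_k\}$ is. Moreover, $\eta_k$ is a function of $I_0,\dots,I_k$.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, and fix any $x_0$. Almost surely on the event that $\{x_k\}$ is bounded, every cluster point of $\{x_k\}$ is Clarke stationary and $\{f(x_k)\}$ converges.*

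### 3.2 Proof for Theorem 3.3

We first separate two regimes of the learning rate, as in [9].

**Lemma 3.4.** *On a bounded run, one of the following holds.*

*(a) $\sup_k\eta_k<\infty$, $m_k\to0$ and $g_k\to0$.*

*(b) $\eta_k\to0$, $\sum\eta_k=\infty$, $\eta_{k+1}/\eta_k\to1$ and $\sum\eta_k^3\|g_k\|^2<\infty$.*

*Proof.* The sequences $g_k$ and $m_k$ are bounded, so (P) satisfies (b). For (LF), note that $(1-\beta)\|g_k\|\le\|m_k\|+\|m_{k+1}\|$. If $S_k$ is bounded, this gives (a).

Otherwise $S_k\to\infty$ with bounded increments, and $\mu_k$ has a positive finite limit. The first three claims of (b) follow. The last follows from $\sum(S_k-S_{k-1})S_k^{-3/2}<\infty$. ∎

The $w_j$-block of $G_i(x)$ has the form

$$p_{ij}(x)+c_{ij}(x)\,s(\langle w_j,a_i\rangle)\,a_i,\tag{3.1}$$

with $p_{ij}$ and $c_{ij}$ continuous. The $\vartheta$-block is continuous. The next lemma uses the biases in the same way as [14].

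**Lemma 3.5.** *For every $x$, the set $\partial f(x)$ is the product of its projections on the blocks $w_1,\dots,w_{n_1},\vartheta$, and it contains $\bar G(x)$.*

*Proof.* Off the hyperplanes $\langle w_j,a_i\rangle=0$ we have $\nabla f=\bar G$. Call $(s(\langle w,a_i\rangle))_{i\in[N]}$ the pattern of $w$. Lowering the bias slightly moves $w$ off all hyperplanes without changing its pattern, and different neurons can be perturbed independently.

Hence the limits of gradients at $x$ are obtained by inserting into (3.1), separately for each $j$, any pattern that occurs in every neighborhood of $w_j$. The pattern of $w_j$ itself is one of these. Finally, the convex hull of a product is the product of the convex hulls. ∎

We now freeze the coefficients in (3.1). Fix $L,\Delta>0$. A *frozen neuron* is a family

$$\phi_i(y)=p_i+c_i\,s(\langle y,a_i\rangle)\,a_i,\qquad\|p_i\|+\|c_ia_i\|\le L,\qquad i\in[N].$$

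**Lemma 3.6 (greedy order).** *Fix a frozen neuron and a vector $v$. Suppose that the batch $I_l$ of an epoch is evaluated at a point $y_l'$ that is an arbitrary function of the earlier batches. Then there are an order of the epoch and a step $l^*$ such that*

$$\sum_l\sum_{i\in I_l}\langle\phi_i(y_l'),v\rangle\ \ge\ \sum_{i=1}^N\langle\phi_i(y'_{l^*}),v\rangle .$$

*Proof.* The function $\langle\phi_i(\cdot),v\rangle$ takes at most two values. Call $i$ *favorable* at $y$ if it takes its largest value there. At each step, put as many unused favorable indices as possible into the batch, and fill the batch arbitrarily.

Let $l^*$ be the first step at which all unused favorable indices fit into the batch. Such a step exists, because the last step qualifies. Every index used before $l^*$ was favorable when it was used. Hence every index that is favorable at $y'_{l^*}$ contributes its largest value to the left side. Every other index contributes its smallest value to the right side. ∎

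A *walk* starts at a point $y_0$ at the beginning of an epoch and satisfies

$$y_{l+1}=y_l-\frac1B\sum_{i\in I_l}\phi_i(y_l'),\qquad\|y_l'-y_l\|\le\Delta,$$

where $y_l'$ is a function of the earlier batches. The slack $\Delta$ will absorb the momentum.

**Proposition 3.7.** *For every $\varepsilon>0$ there is a multiple $T$ of $N/B$ with the following property. For every frozen neuron, every walk, every $\|v\|\le1$ and every $c\in\mathbb R$,*

$$\langle\bar\phi,v\rangle\ge c\ \text{ on }\ \mathbb B_{LT+\Delta}(y_0)\quad\Longrightarrow\quad\mathbb E\langle y_0-y_T,v\rangle\ge(c-\varepsilon)T.$$

*The same then holds for every multiple of $T$.*

*Proof.* The last claim follows by conditioning at the multiples of $T$.

All query points lie in $\mathbb B_{LT+\Delta}(y_0)$. Let $V$ be the span of the $a_i$ whose hyperplanes $a_i^\perp$ meet this ball. We prove the statement for walks with $\dim V\le r$, by induction on $r$. For $r=0$, every $\phi_i$ is constant on the ball, and $T=N/B$ works.

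Let $T'$ work for $r-1$ and $\varepsilon$. We show that $T=MT'$ works for $r$ and $3\varepsilon$ when $M$ is large.

*Reduction to one dimension.* Let $v''$ be the component of $v$ orthogonal to $V$. Each $\langle\phi_i,v''\rangle$ is constant on the ball, so $v''$ contributes exactly $T\langle\bar\phi(y_0),v''\rangle$. After adjusting $c$, we may assume $v\in V$. We may also assume $|c|\le L$.

Put $Z_t=-\langle y_{tT'},v\rangle$ for $0\le t\le M$. Its increments are at most $D:=LT'$ in absolute value. For $t<M$, consider the hyperplanes that meet $\mathbb B_{LT'+\Delta}(y_{tT'})$. If their normals span a space of dimension less than $r$, the induction hypothesis applies. Otherwise these normals contain a basis of $V$, and $|\langle y_{tT'},a_i\rangle|\le(LT'+\Delta)\|a_i\|$ for each basis vector. There are finitely many possible bases, so in that case $|Z_t|\le H$ for a constant $H$ independent of $M$. Therefore

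$$\mathbb E[Z_{t+1}-Z_t\mid\text{past}]\ge(c-\varepsilon)T'\qquad\text{whenever }|Z_t|>H.\tag{3.2}$$

*Case $c\le2\varepsilon$.* Let $\psi$ have derivative $\psi'(z)=\min\{1,\operatorname{relu}(|z|-H)/\sqrt M\}$. This derivative lies in $[0,1]$, vanishes on $[-H,H]$, and is $M^{-1/2}$-Lipschitz. Since $c-2\varepsilon\le0$, (3.2) gives

$$\mathbb E[\psi(Z_{t+1})-\psi(Z_t)]\ge(c-2\varepsilon)T'-\frac{D^2}{2\sqrt M}.$$

The function $\psi(z)-z$ oscillates by at most $2H+2\sqrt M$. Hence $\mathbb E[Z_M-Z_0]\ge(c-2\varepsilon)T-O(\sqrt M)$.

*Case $c>2\varepsilon$.* Put $\lambda=\varepsilon T'/D^2$, so that $\lambda D\le1$. By (3.2) and the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $e^{-\lambda Z_t}$ is a supermartingale while $Z_t>H$. So from $Z_t\ge H+1/\lambda$, the process returns to $(-\infty,H]$ with probability at most $1/2$.

Choose an integer $K$ with $K\varepsilon T'\ge2H+1/\lambda$. With probability at least $p:=(N!)^{-KT'}$, all epochs in the next $KT'$ steps follow the order of Lemma 3.6. In that event $Z$ increases by at least $cKT'$.

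Thus, after any visit to $[-H,H]$ at a time $t$, with probability at least $p/2$ there is no visit at the times $t+K,\dots,M$. The expected number of visits is therefore at most $2K/p$. By (3.2),

$$\mathbb E[Z_M-Z_0]\ge(c-\varepsilon)T-4DK/p.$$

In both cases the error term is uniform and $o(M)$, which completes the induction. ∎

**Proof for Theorem 3.3.** We treat the two regimes of Lemma 3.4 in turn.

*Regime (a).* Here $x_{k+1}-x_k\to0$. Let $\bar x$ be a point that is not Clarke stationary. By Lemma 3.5, one factor of $\partial f(\bar x)$ misses $0$. By separation and upper semicontinuity, there are a vector $v$ in that block, a constant $c>0$ and a ball $\mathbb B_{2r}(\bar x)$ on which $\langle\bar G,v\rangle\ge3c$. Shrink the ball so that freezing the coefficients at $\bar x$ changes each $\langle G_i,v\rangle$ by at most $c$. For the $\vartheta$-block, the frozen gradients are constant and every order is greedy.

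Suppose an epoch starts in $\mathbb B_r(\bar x)$ and uses the greedy order. Then either it leaves $\mathbb B_{2r}(\bar x)$, or its average of $\langle g_k,v\rangle$ is at least $c$. In regime (a) each of these happens only finitely often. The greedy order has conditional probability at least $1/N!$. So, by Lévy's lemma, almost surely only finitely many epochs start in $\mathbb B_r(\bar x)$.

The interiors of countably many such balls cover the nonstationary points, so all cluster points are stationary. The cluster set is connected, and the weak Sard condition makes $f$ constant on it.

*Regime (b).* Fix $R$, and let $\mathcal E$ be the event that $\sup_k\|x_k\|\le R$ and (b) holds. Let $L$ bound $\|G_i\|$ and $\|p_{ij}\|+\|c_{ij}a_i\|$ on $\mathbb B_R(0)$, and put $\Delta=1+2\beta L/(1-\beta)$. Given $\varepsilon>0$, take $T\ge\Delta/\varepsilon$ from Proposition 3.7. Write $\mathbb E_t$ for expectation given the batches before step $tT$.

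Let $k=tT$ with $t\ge1$, and put $\eta=\eta_{k-1}$. If $\|x_k\|>R$, set $Y_t=0$. Otherwise freeze each neuron $j$ at $x_k$, and run a walk from $y_0=w_{j,k}/\eta$. Its query point is $y_l'=w_{j,k+l}/\eta$ if that point is within $\Delta$ of $y_l$, and $y_l'=y_l$ if not. Let $Y_t$ have $w_j$-block $(y_0-y_T)/T$, and the same $\vartheta$-block as $\bar G(x_k)$. Finally, let $\hat g_t=\frac1T\sum_{l<T}g_{k+l}$ if this average is within $\varepsilon$ of $Y_t$, and $\hat g_t=Y_t$ otherwise.

On $\mathcal E$, the coefficients in (3.1) and the ratios $\eta_{k+l}/\eta$ vary by $o(1)$ over these $T$ steps. By (2.1) and induction on $l$, neither fallback is used once $t$ is large. With $\alpha_t=\min\{1,T\eta\}$, it follows that, for large $t$,

$$\|x_{k+T}-x_k+\alpha_t\hat g_t\|\le\varepsilon\alpha_t.\tag{3.3}$$

By Proposition 3.7 and separation, the $w_j$-block of $\mathbb E_tY_t$ is within $\varepsilon$ of $\operatorname{conv}\bar\phi(\mathbb B_{LT+\Delta}(y_0))$. Combining the blocks and using Lemma 3.5, we obtain on $\mathcal E$

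$$\operatorname{dist}\big(\mathbb E_t\hat g_t,\ \operatorname{conv}\partial f(\mathbb B_{o(1)}(x_k))\big)\le(\sqrt{n_1}+1)\varepsilon+o(1).\tag{3.4}$$

It remains to control the bounded martingale differences $\xi_t=\hat g_t-\mathbb E_t\hat g_t$. Put $\varsigma_t=\mathbb E_t\|\xi_t\|^2$. By (b) and Lévy's lemma, $\sum\alpha_t^3\varsigma_t<\infty$ almost surely on $\mathcal E$. Define $e_1=0$ and $e_{t+1}=(1-\alpha_t)e_t+\alpha_t\xi_t$. Expanding and using Young's inequality,

$$\mathbb E_t\|e_{t+1}\|^4\le(1-\alpha_t)\|e_t\|^4+C\alpha_t^2\varsigma_t\|e_t\|^2+C\alpha_t^4\varsigma_t\le\Big(1-\frac{\alpha_t}2\Big)\|e_t\|^4+C'\alpha_t^3\varsigma_t.$$

Since $\sum\alpha_t=\infty$, the Robbins–Siegmund lemma gives $e_t\to0$ almost surely on $\mathcal E$. Now

$$\sum_{l=t}^{t'-1}\alpha_l\xi_l=e_{t'}-e_t+\sum_{l=t}^{t'-1}\alpha_le_l.$$

So the noise vanishes asymptotically over windows in which $\sum\alpha_l$ is bounded.

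Let $X$ interpolate $x_k$ linearly at the times $\sum_{l<k}\eta_l$, and let $\bar X$ be a limit of its shifts. By (3.3) and (3.4), for $h>0$ the vector $(\bar X(t)-\bar X(t+h))/h$ lies within $(\sqrt{n_1}+2)\varepsilon$ of $\operatorname{conv}\partial f(\mathbb B_{Lh+\varepsilon}(\bar X(t)))$. Let $\varepsilon\to0$ along a sequence, and then let $h\to0$. This shows that $\bar X$ solves $\dot x\in-\partial f(x)$. Proposition 2.1 and a union over integers $R$ finish the proof. ∎

### 3.3 Remarks on a fixed order

The random permutations are needed in Theorem 3.3.

**Example 3.8.** Take $d=0$, so that $x\in\mathbb R$ is a single bias, and let

$$f_{1,2}(x)=\pm\Big(x+\frac{\operatorname{relu}(x)}{10}\Big)+\frac{(x-1)^2}{100}.$$

Then $f=(x-1)^2/100$. Use $\beta=0$, $B=1$, the rule (P), and the order $(1,2)$ in every epoch.

An epoch that starts at $x_k\in[-3,0]$ changes $x$ by $\eta_k((1-x_k)/25+o(1))$. An epoch that starts at $x_k\in(0,\eta_k]$ evaluates $f_2$ at a negative point, and changes $x$ by $\eta_k(-3/50+o(1))$. So, for large $k$, the condition $x_k\in[-3,\eta_k]$ passes from one epoch to the next. Since $\sum\eta_k=\infty$, it forces $x_k\to0$.

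The condition is met if $x_0\in(-2,-1)$ and $r_0$ is small. However, $f'(0)=-1/50$.

## 4 Failure with Two Hidden Layers

### 4.1 Basic setting and main result

Consider the fully connected network

$$h=\operatorname{relu}(W^1a+b^1)\in\mathbb R^5,\qquad z=W^2h+b^2\in\mathbb R^{n_2},\qquad\mathcal N(x,a)=W^3\operatorname{relu}(z)+b^3\in\mathbb R^{n_2},$$

with input $a=(a_1,a_2)\in\mathbb R^2$. The vector $x$ collects all weights and biases. A dataset $(a^i,y^i)_{i\in[N]}$ defines

$$f_i(x)=\tfrac12\|\mathcal N(x,a^i)-y^i\|^2+\tfrac\lambda2\|x\|^2.$$

**Theorem 4.1.** *Let $\beta\in[0,1)$ and $n_2=2\lceil120/(1-\beta)\rceil+2$. There are $N$, $\lambda>0$ and a nonempty open set $\mathcal S$ of datasets with the following property. For each dataset in $\mathcal S$ there are a point $x^*$ and a nonempty open set $X_0$ such that:*

1. *For some vector $e$, we have $\langle\bar G(x),e\rangle\le-1$ for all $x$ near $x^*$. In particular, $0\notin\partial f(x^*)$.*
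2. *Take $B=1$. Use the distance rule with any $\rho$, $\varepsilon_0$ and $\iota$, or the rule (P). If $r_0$ is small enough, then $x_k\to x^*$ for every $x_0\in X_0$ and every sequence of permutations.*

The mechanism is as follows. Two samples push a coordinate $u$ in opposite directions. In any order, the sample that lowers $u$ is evaluated at a higher $u$ on average. The same two samples push a second coordinate $v$ in opposite directions, each in proportion to its number of active neurons. That number grows with $u$, so these pushes do not cancel. The remainder holds $v$ in place against the true gradient. The other samples keep the rest of the network from moving away.

### 4.2 Construction

**The reference parameter.** Put $\nu=(1-\beta)/24$ and $J=\lceil5/\nu\rceil$. Index the second layer by $j=-J,\dots,J+1$. Let $Q$ be a linear isometry from $\mathbb R^2$ onto $(1,1,1)^\perp$ with $Q(1,0)=(1,2,-3)/\sqrt{14}$. Set

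$$w_j=Q(1,j)\quad(|j|\le J),\qquad w_{J+1}=K_0\,Q(1,0),\qquad t_l=\Big(\sum_jw_{jl}^2-1\Big)^{1/2}\quad(l\le3).$$

Here $K_0$ is so large that $1<t_1<t_2<t_3$.

Take $K>2\max_j\|w_j\|_1$ and $K_j=K(j+J+1)$. Let $\varsigma_j=-1$ for $|j|\le J$, and $\varsigma_{J+1}=1$. Define the parameter $x^\circ$ by

$$h_l=\operatorname{relu}(t_l-a_1)\ \ (l\le3),\qquad h_4=t_4\operatorname{relu}(a_1-1),\qquad h_5=t_5\operatorname{relu}(-a_2-1),$$

$$z_j=\sum_{l\le3}w_{jl}(h_l-t_l)+\varsigma_j\Big(K_j\frac{h_4}{t_4}-\frac{h_5}{t_5}\Big)+\mathbf 1_{\{j=J+1\}},\qquad b^3=0.$$

Call a neuron *balanced* if its incoming weights and bias together have the same norm as its outgoing weights. The first three neurons are balanced by the choice of $t_l$. Choose $t_4,t_5>0$ to balance the other two. Then choose $W^3$ diagonal and positive to balance the second layer.

Multiplying a neuron's incoming parameters by a positive factor, and dividing its outgoing weights by that factor, leaves $\mathcal N$ unchanged. Let $\mathcal O$ be the orbit of $x^\circ$ under these rescalings, and $\mathcal T$ its tangent space at $x^\circ$. Balance means $x^\circ\perp\mathcal T$. In the logarithms of the factors, $\|x\|^2$ is a positive combination of exponentials of linear forms that span the dual space. Hence $\|x\|^2$ has a nondegenerate minimum on $\mathcal O$ at $x^\circ$.

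Since $\sum_lw_{jl}=0$, the first sum in $z_j$ equals $\sum_lw_{jl}\operatorname{relu}(a_1-t_l)$. This has two consequences.

- On $\{a_1<1,\ a_2>-1\}$, we have $z_j=0$ for $|j|\le J$, and $z_{J+1}=1$.
- In $\{a_1>1\}$, the zero sets of the $z_j$ are pairwise disjoint graphs $\Gamma_j$ over $a_1>1$, contained in $\{a_2<-1\}$.

Call an input *regular* if no preactivation vanishes on it at $x^\circ$. The next lemma reads off parameters from kinks, as in [18].

**Lemma 4.2.** *There are regular inputs $a^5,\dots,a^N$ whose Jacobians $\mathcal J_i=D_x\mathcal N(x^\circ,a^i)$ have common kernel $\mathcal T$.*

*Proof.* Every such kernel contains $\mathcal T$. By finite dimension, it suffices to show that a direction $e$ in the kernel for all regular inputs lies in $\mathcal T$.

Suppose exactly one preactivation $q$ vanishes at an input and changes sign there. The two one-sided limits of $D_x\mathcal N\,e$ differ by $D_xq\,e$ times the derivative of $\mathcal N$ with respect to $\operatorname{relu}(q)$. So $D_xq\,e=0$ whenever that derivative is nonzero.

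For the first layer, this applies on the following sets:

- $\{a_1=t_l,\ a_2>-1\}$ for $l\le3$;
- $\{a_1=1,\ a_2<-2\}$ for $l=4$;
- $\{1<a_1<t_1,\ a_2=-1\}$ for $l=5$.

Since $D_xq\,e$ is affine in $a$, it is a multiple of $q$. After subtracting an element of $\mathcal T$, the first-layer part of $e$ is zero.

Now $D_xz_j\,e$ is a combination of $1,h_1,\dots,h_5$ that vanishes on $\Gamma_j$. Subtracting a rescaling direction of neuron $j$ removes its $h_5$ term. The functions $1,h_1,\dots,h_4$ of $a_1>1$ are linearly independent, so the second-layer part of $e$ is zero too.

Each coordinate of $D_x\mathcal N\,e$ is then a combination of $1$ and the $\operatorname{relu}(z_j)$. Only $\operatorname{relu}(z_j)$ has a kink along $\Gamma_j$, so $e=0$. ∎

**Order of constants.** Below, $c$ and $C$ are positive constants that depend only on $\beta$ and the objects constructed so far. We choose

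$$1\gg\gamma\gg\kappa\gg\delta\gg1/A\gg\sigma>0$$

in this order, each small enough in terms of its predecessors. We then choose a small ball $\mathcal U$ around $x^\circ$, and then a small neighborhood $\mathcal S$ of the reference dataset defined below. The symbol $o(1)$ denotes a quantity that is uniformly as small as we please once $\mathcal U$ and $\mathcal S$ are small.

**Inputs and coordinates.** The remaining reference inputs are

$$a^1=(0,A),\qquad a^2=(0,2A),\qquad a^3=(-\tfrac12,0),\qquad a^4=(\tfrac12,0).$$

Let $\mathbf c,\mathbf d\in\mathbb R^3$ be the two columns of the first three rows of $W^1$. At $x^\circ$ they equal $-(1,1,1)$ and $0$. On $\mathcal U$ we can write uniquely

$$\mathbf d=t\,\mathbf c+Q\xi,\qquad\xi=(u,v),$$

with $t$ and $\xi$ smooth in $x$. Near the four inputs, exactly the first three neurons of the first layer are active. So there

$$z_j(x,a)=\ell_j(x)+\ell_j'(x)(a_1+ta_2)+a_2\langle w_j(x),Q\xi\rangle,\tag{4.1}$$

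where $\ell_j,\ell_j'$ are smooth and $w_j(x)$ consists of the first three entries of row $j$ of $W^2$.

Let $\zeta$ collect the functions $\zeta_{ij}(x)=z_j(x,a^i)$ for $i=3,4$ and $|j|\le J$. Eliminating $\ell_j$ and $\ell_j'$ gives, for $i=1,2$ and $|j|\le J$,

$$z_j(x,a^i)=\big(\tfrac12+o(1)\big)\zeta_{3j}+\big(\tfrac12+o(1)\big)\zeta_{4j}+iA\big(u+jv+o(1)\|\xi\|\big).\tag{4.2}$$

From now on, $\nabla u$, $\nabla v$ and $\nabla\zeta_{ij}$ denote gradients at $x^\circ$ for the reference inputs. At $x^\circ$ we have $d\xi=Q^\top d\mathbf d$, so $\nabla u$ and $\nabla v$ are orthonormal. The vectors $\nabla\zeta_{ij}$ have no $\mathbf d$-component, so they are orthogonal to both. They are linearly independent, because $(h(a^3),1)$ and $(h(a^4),1)$ are. Let $\Sigma$ be their Gram matrix.

Thus $\mathcal M=\{\xi=0,\ \zeta=0\}$ is a smooth manifold near $x^\circ$, and it locally contains $\mathcal O$. By (4.1), it equals $\{\xi=0,\ \ell_j=\ell_j'=0\text{ for }|j|\le J\}$, so it does not depend on the dataset. On $\mathcal M$, the neurons with $|j|\le J$ output zero on the first four inputs. Hence each $f_i|_{\mathcal M}$ is smooth, jointly in $x$ and the data.

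**Labels.** Put $\lambda=\sigma\delta$ and $y^i=\mathcal N(x^\circ,a^i)-\sigma r^i$. Let $\chi_1=1$, $\chi_2=-1$, and $\chi_i=0$ for $i\ge3$. For $i\le4$ we specify $r^i$ through $c^i=W^3r^i$:

$$c^i_0=\frac{2\gamma}{iA},\qquad c^i_j=\frac{\chi_i\kappa}{iAj}\ \ (0<|j|\le J),\qquad c^i_{J+1}=\frac{\chi_i-\gamma}{iAK_0}\qquad(i=1,2),$$

$$c^i_j=\delta\ \ (|j|\le J),\qquad c^i_{J+1}=0\qquad(i=3,4).$$

The only activations that vary on $\mathcal U$ are $s_{ij}=s(z_j(x,a^i))$, for $i\le4$ and $|j|\le J$. The chain rule gives

$$G_i(x)=\sigma\big(H_i+P_i+o(1)\big),\tag{4.3}$$

with no error term at $x^\circ$ for the reference dataset. Here the vectors $P_i$ are constant, $H_i=0$ for $i\ge5$, and

$$H_i=\big(\chi_i+\gamma(2s_{i0}-1)\big)\nabla u+\chi_i\kappa\sum_{0<|j|\le J}s_{ij}\Big(\frac{\nabla u}j+\nabla v\Big)+\sum_{|j|\le J}c^i_js_{ij}\frac{\nabla\zeta_{3j}+\nabla\zeta_{4j}}2\qquad(i=1,2),$$

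$$H_i=\delta\sum_{|j|\le J}s_{ij}\nabla\zeta_{ij}\qquad(i=3,4).$$

The last sum in $H_1$ and $H_2$ has norm at most $C/A$.

For $i\le4$ we have $\|P_i\|\le C(\delta+1/A)$. These $P_i$ are orthogonal to $\mathcal T$. Indeed, $x^\circ$ and $H_i$ are orthogonal to $\mathcal T$, and the network with any fixed activation pattern is invariant under rescaling.

For $i\ge5$ we have $P_i=\delta x^\circ+\mathcal J_i^\top r^i$. By Lemma 4.2, the ranges of the $\mathcal J_i^\top$ span $\mathcal T^\perp$. We can therefore choose the remaining $r^i$ so that

$$\sum_{i=1}^NP_i=-\delta\nabla v-\delta^2\sum_{i=3,4}\sum_{|j|\le J}\nabla\zeta_{ij},\qquad\max_i\|P_i\|\le C\delta.\tag{4.4}$$

**Lemma 4.3.** *For each dataset in $\mathcal S$, the function $f|_{\mathcal M}$ has a nondegenerate local minimizer $x^*$ in the interior of $\mathcal U$. It satisfies part 1 of Theorem 4.1.*

*Proof.* For the reference dataset, $f=f^0+\sigma f^1+\text{const}$, where

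$$f^0=\frac1{2N}\sum_i\|\mathcal N(x,a^i)-\mathcal N(x^\circ,a^i)\|^2,\qquad f^1=\frac1N\sum_i\langle r^i,\mathcal N(x,a^i)\rangle+\frac\delta2\|x\|^2.$$

By (4.3) and (4.4), $\bar G(x^\circ)$ is normal to $\mathcal M$. So $x^\circ$ is critical for both functions on $\mathcal M$.

By Lemma 4.2, the Hessian of $f^0|_{\mathcal M}$ is positive semidefinite with kernel $\mathcal T$. The Hessian of $f^1|_{\mathcal M}$ is positive definite on $\mathcal T$, because $f^1=\frac\delta2\|x\|^2+\text{const}$ on $\mathcal O$. So the Hessian of $f|_{\mathcal M}$ is positive definite for small $\sigma$. The implicit function theorem gives $x^*$ for nearby datasets.

Choose $e$ with $\langle\nabla u,e\rangle=0$, $\langle\nabla v,e\rangle=1$, and $\langle\nabla\zeta_{ij},e\rangle=-\kappa/\delta$ for all $i,j$. On $\mathcal U$,

$$\frac N\sigma\langle\bar G(x),e\rangle\le\kappa\sum_{0<|j|\le J}(s_{1j}-s_{2j}-s_{3j}-s_{4j})-\delta+C\kappa\delta+\frac C{\delta A}+o(1).$$

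The input $a^1$ lies inside the triangle with vertices $a^2,a^3,a^4$, and (4.1) is affine in $a$. Hence $s_{1j}\le s_{2j}+s_{3j}+s_{4j}$, and the right side is at most $-\delta/2$. Rescaling $e$ gives the claimed inequality. Since $\nabla f=\bar G$ almost everywhere on $\mathcal U$, it follows that $0\notin\partial f(x^*)$. ∎

### 4.3 Proof for Theorem 4.1

It remains to prove part 2. We use the following barrier lemma repeatedly.

**Lemma 4.4.** *Let $q\in\mathbb N$ and $\Gamma,\Lambda,\varepsilon>0$, and put $\Lambda'=\Lambda+4q\Gamma$. There is $\theta>0$ with the following property. Suppose that $|\eta_{k+1}/\eta_k-1|\le\theta$ and $|p_{k+1}-p_k|\le\Gamma\eta_k$ on a finite or infinite range of indices starting at $k_0$. Cut the range into blocks of $q$ steps. Call the block starting at $k$ descending if $p_{k+q}\le p_k-\varepsilon\eta_k$.*

1. *Suppose $p_{k_0}\le\Lambda\eta_{k_0}$, and every complete block with $\Lambda\le p_k/\eta_k\le\Lambda'$ is descending. Then $p_k\le\Lambda'\eta_k$ throughout.*
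2. *Suppose every complete block with $p_k\ge\Lambda\eta_k$ is descending. Then $p_k\le|p_{k_0}|+\Lambda'\eta_k$ throughout. If $\sum\eta_k=\infty$, then $p_k\le\Lambda'\eta_k$ for all large $k$.*

*Proof.* For part 1, we show by induction that $p_k/\eta_k\le\Lambda+2q\Gamma$ at the start of each block. For small $\theta$, a ratio that is at most $\Lambda$ cannot pass this bound within one block. A ratio between $\Lambda$ and this bound does not increase over a descending block. Inside a block, the ratio stays below $\Lambda'$.

For part 2, the values at the starts of the blocks decrease by $\varepsilon\eta_k$ until $p_k\le\Lambda\eta_k$. This must happen if $\sum\eta_k=\infty$, and from then on part 1 applies. ∎

Fix a dataset in $\mathcal S$. Let $X_0$ be an open ball whose closure lies in

$$\big\{x:\ \|x-x^*\|<\varrho,\quad v<0,\quad|u|<|v|/4,\quad|\zeta|<\delta^3|v|\big\},\tag{4.5}$$

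where $|\zeta|=(\zeta^\top\Sigma^{-1}\zeta)^{1/2}$. The set (4.5) is nonempty, because $(\xi,\zeta)$ is a submersion that vanishes at $x^*$. The radius $\varrho$ is fixed in Step 6, and a tolerance $\theta>0$ is chosen last. All estimates below hold as long as the iterates remain in $\mathcal U$. Step 6 shows that they never leave.

**Step 1: learning rates.** There is a multiple $k_0$ of $N$, independent of $r_0\le1$ and of the run, such that

$$\eta_k\le\theta\quad\text{and}\quad|\eta_{k+1}/\eta_k-1|\le\theta\qquad(k\ge k_0).$$

Moreover, both quantities tend to zero, $\sum\eta_k=\infty$, and the first $k_0$ steps have total length $O(r_0)$.

These claims are clear for (P). For the distance rule, (4.3) gives $\|g_k\|\ge\sigma/2$ twice in every epoch. So $S_k$ grows linearly, with bounded increments. Also $\bar r_k$ is bounded, and $1\le\bar r_{k+1}/\bar r_k\le1+\rho\|m_{k+1}\|/\sqrt{S_k}$. The claims follow.

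In particular, $x_{k_0}$ lies in (4.5) when $r_0$ is small.

**Step 2: forces.** Write $\hat\eta_k=\sigma\eta_k$ and $I_k=\{i_k\}$. For a coordinate $\phi\in\{u,v,\zeta_{ij}\}$, put $\phi_k=\phi(x_k)$, and call $F_k=\langle\nabla\phi,H_{i_k}+P_{i_k}\rangle$ the *force* on $\phi$.

Suppose $|F_k|\le\Gamma$ for all $k$, and fix a block length $q$. Once $\theta$ and the $o(1)$ terms are small, the mean value theorem, (2.1) and (4.3) give

$$|\phi_{k+1}-\phi_k|\le2\Gamma\hat\eta_k,\qquad\Big|\phi_{k+q}-\phi_k+\hat\eta_k\sum_{l=k}^{k+q-1}F_l\Big|\le\frac{3\Gamma}{1-\beta}\hat\eta_k.\tag{4.6}$$

We can take $\Gamma=C\delta$ for $\zeta_{ij}$, and $\Gamma=(2J+1)\kappa$ for $v$.

To remove the fast oscillation of $u$, let $\omega_{-1}=\omega_0=0$ and

$$\omega_{k+1}=\beta\omega_k-(1-\beta)\sum_{l\le k}\chi_{i_l}.$$

Under reshuffling the partial sums lie in $\{-1,0,1\}$, so $|\omega_k|\le1$. The differences $d_k=\omega_{k-1}-\omega_k$ obey the momentum recursion $d_{k+1}=\beta d_k+(1-\beta)\chi_{i_k}$. Hence $U_k=u_k-\hat\eta_k\omega_k$ also satisfies (4.6). Its force is the force on $u$ minus $\chi_{i_k}$, and we can take $\Gamma=2\gamma$.

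Direct expansion gives

$$2(1-\beta)\chi_{i_k}\omega_k=(\omega_k^2-\omega_{k+1}^2)+\beta(\omega_k^2-\omega_{k-1}^2)+d_{k+1}^2+\beta d_k^2.$$

By Cauchy–Schwarz, $d_{k+1}^2+\beta d_k^2\ge\frac12(1-\beta)^2\chi_{i_k}^2$. So, over any $E$ consecutive epochs and for all permutations,

$$\sum_l\chi_{i_l}\omega_l\ \ge\ \frac{1-\beta}2E-\frac1{1-\beta}.\tag{4.7}$$

We use two block lengths. Blocks of $E$ epochs have $E$ large in terms of $\beta$, chosen before $\gamma$. Blocks of $E'$ epochs have $E'$ large in terms of $\delta$, chosen before $A$. Lemma 4.4 is applied with $\hat\eta_k$ in place of $\eta_k$.

**Step 3: samples 3 and 4 confine $\zeta$.** By (4.4), the forces on $\zeta$ sum over an epoch to $\delta\Sigma(\mathbf s-\delta\mathbf 1)$, up to an error of at most $C/A$. Here $\mathbf s$ collects the activations of samples 3 and 4 at the times when they are used.

We have $t(s(t)-\delta)\ge\delta|t|$ for all $t$. So, in a block of $E'$ epochs starting at $k$,

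$$\langle\zeta_k,\mathbf s-\delta\mathbf 1\rangle\ge c\delta|\zeta_k|-CE'\hat\eta_k.$$

Combine this with (4.6) and the inequality $|\zeta+\zeta'|\le|\zeta|+\langle\Sigma^{-1}\zeta,\zeta'\rangle/|\zeta|+|\zeta'|^2/(2|\zeta|)$. If $|\zeta_k|\ge\Lambda\hat\eta_k$, we obtain

$$|\zeta_{k+E'N}|-|\zeta_k|\le-\hat\eta_k\Big(c\delta^2E'-C\delta-\frac{CE'}A-\frac{CE'^2}\Lambda\Big).$$

Over the same block, $\delta^3|v|$ changes by at most $C\delta^3E'\hat\eta_k$. Take $E'$ and then $\Lambda$ large, independently of $A\ge\delta^{-3}$. Lemma 4.4(1), applied to $p=|\zeta|-\delta^3|v|$, yields

$$|\zeta_k|\le\delta^3|v_k|+\Lambda'\hat\eta_k,\tag{4.8}$$

with $\Lambda'$ independent of $A$. For large $A$, (4.2) then gives

$$\Big|\frac{z_j(x_k,a^i)}{iA}-(u_k+jv_k)\Big|\le\frac\nu{100}\big(\hat\eta_k+\|\xi_k\|\big)\qquad(i=1,2,\ |j|\le J).\tag{4.9}$$

**Step 4: neuron $0$ confines $u$.** Let $p=U-|v|/4$. It changes by at most $5\gamma\hat\eta_k$ per step, and we may assume $20EN\gamma\le1$.

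Suppose a block of $E$ epochs starts with $p_k\ge2\hat\eta_k$. Then $u_l\ge|v_l|/4+\hat\eta_l/2$ throughout the block. By (4.9), $s_{10}=s_{20}=1$ there. So the forces on $U$ sum to at least $(2\gamma-C\kappa)E$, and by (4.6) the block is descending.

The same argument applies to $-U$. Lemma 4.4(1) gives $|U_k|\le|v_k|/4+3\hat\eta_k$, and hence

$$|u_k|\le|v_k|/4+4\hat\eta_k.\tag{4.10}$$

**Step 5: no order lets $v$ escape.** At a step $l$ with $i_l\in\{1,2\}$, let $R_l=\sum_{0<|j|\le J}s_{i_lj}$ be the number of active neurons with $0<|j|\le J$. Over a block of $E$ epochs, the forces on $v$ sum to

$$\kappa\sum_l\chi_{i_l}R_l-\delta E.$$

Suppose the block starts with $\bar v:=v_k/\hat\eta_k\in[\nu,2\nu]$. Throughout the block, $v_l\ge0.9\nu\hat\eta_l$. By (4.10), we then have $|u_l/v_l|\le J-1$, and the error in (4.9) is less than $v_l/2$. Counting the indices $j$ gives

$$|R_l-J-u_l/v_l|\le3/2.$$

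Over the block, $U$ and $v$ change by at most $CE\gamma\hat\eta_k$. So, for small $\gamma$,

$$\Big|R_l-J-\frac{U_k/\hat\eta_k+\omega_l}{\bar v}\Big|\le2.$$

The terms that do not depend on $l$ cancel, because $\sum_l\chi_{i_l}=0$. By (4.7) and the choice of $\nu$,

$$\sum_l\chi_{i_l}R_l\ge\frac1{\bar v}\sum_l\chi_{i_l}\omega_l-4E\ge2E-\frac{24}{(1-\beta)^2}.$$

For large $E$, (4.6) shows that the block is descending for $p=v$. Since $v_{k_0}<0$ and $\kappa$ is small, Lemma 4.4(1) with $\Lambda=\nu$ gives $v_k\le2\nu\hat\eta_k$.

For the lower bound, let a block of $E'$ epochs start with $v_k\le-\Lambda\hat\eta_k$, where $\Lambda$ is large. Then $|u_l|\le|v_l|/2$ throughout the block. By (4.9), $R_l=J$ for both samples. So the forces on $v$ sum to $-\delta E'$, and the block is descending for $p=-v$.

Lemma 4.4(2), (4.8) and (4.10) now give a constant $C_1$ such that

$$\operatorname{dist}(x_k,\mathcal M)\le C_1(\varrho+\eta_k).\tag{4.11}$$

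If the iterates never leave $\mathcal U$, they also give $\operatorname{dist}(x_k,\mathcal M)=O(\eta_k)$.

**Step 6: motion along $\mathcal M$.** Let $\pi$ be the nearest-point projection onto $\mathcal M$, and put $V=f\circ\pi-f(x^*)$. Since $\mathcal U$ is small, Lemma 4.3 gives positive constants $c_2$ and $C_2$ such that, on $\mathcal U$,

$$c_2\|\pi(x)-x^*\|^2\le V(x)\le C_2\|\nabla_{\mathcal M}f(\pi(x))\|^2.$$

For each fixed activation pattern, $G_i$ is the gradient of a smooth function that agrees with $f_i$ on $\mathcal M$. Therefore

$$\langle\nabla V(x),G_i(x')\rangle=\langle\nabla_{\mathcal M}f(\pi(x)),\nabla_{\mathcal M}f_i(\pi(x))\rangle+O\big(\operatorname{dist}(x,\mathcal M)+\|x-x'\|\big).$$

Consider a block of $q$ steps made of whole epochs, with $q\theta\le1$. By (2.1) and Taylor's formula,

$$V(x_{k+q})\le V(x_k)-q\eta_k\Big(\frac{V(x_k)}{C_2}-C_3\Big(\operatorname{dist}(x_k,\mathcal M)+\frac1q+q\theta\Big)\Big).\tag{4.12}$$

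Given $\varepsilon>0$, take $q$ large, and then $\varrho$ and $\theta$ small. By (4.11) and (4.12), $V$ decreases over every block that starts with $V\ge\varepsilon$. Hence $V(x_k)\le2\varepsilon$ throughout. For small $\varepsilon$, this bound and (4.11) keep $x_k$ in a fixed ball around $x^*$ in the interior of $\mathcal U$. The steps have length $O(\theta)$, so the iterates never leave $\mathcal U$.

Consequently $\operatorname{dist}(x_k,\mathcal M)\to0$. By Step 1, for large $k$ the inequality (4.12) holds with $q$ arbitrarily large and $\theta$ arbitrarily small. Since $\sum\eta_k=\infty$, we conclude that $V(x_k)\to0$. Thus $x_k\to x^*$. ∎

## 5 Applications

DoG and LFM use the distance rule. DoWG is written in [9] as (LF) with $\mu_k=\tau_k=\bar r_k^2$ and $\beta=0$. All three satisfy Assumption 3.2(2), so Theorem 3.3 gives the following.

**Corollary 5.1.** *Train a network with one fully connected hidden ReLU or leaky ReLU layer with biases, on any dataset. Use the square or cross-entropy loss, with or without weight decay. Run DoG, DoWG or LFM from any initial point, with random reshuffling and a batch size dividing $N$. Then almost every bounded run accumulates only at Clarke stationary points, and its training loss converges.*

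**Remark 5.2.** The failure in Theorem 4.1 is caused by the sampling. On the same network and data, sample independently with replacement, and take $\beta=0$ and (P) with $\alpha>1/2$. The martingale $\sum_k\eta_k\langle g_k-\bar G(x_k),e\rangle$ converges on almost every bounded run. By part 1 of the theorem, convergence to $x^*$ would force $\langle x_k,e\rangle\to\infty$. So it has probability zero, from every initial point.

## 6 Conclusion

For one hidden ReLU layer with biases, random reshuffling upgrades the guarantee of [9] to Clarke stationarity on almost every bounded run, even where the sum rule fails. For two hidden layers no such upgrade holds in general, even for almost every dataset and almost every initial point.

Both results have limits. Theorem 3.3 assumes bounded iterates and gives no rate. The network in Theorem 4.1 is constructed for the purpose, and we treat only batch size one. We do not know how often such limit points occur in practical training.
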